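\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\begin{document}

\title{ORDER AND SIZE OF PORTIONS\\ IN THE NOISY FIGHTER-BOMBER DUEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noisy fighter-bomber duel we let the discrete player hold portions
of different sizes and choose their order during play. Under a concavity
condition, which covers equal accuracy functions, we solve the game: the
largest remaining portion goes first. Without the condition this rule can
fail. For equal accuracy functions we also show that portions proportional
to $2m-1,\dots,3,1$ are an asymptotically best division of a resource into
$m$ parts, and we extend the rule to duels in which both players hold
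portions.
\end{abstract}

\section{Introduction}

In a duel two opponents decide when to spend resources whose effectiveness
grows with time, and the first success wins \cite{kar,rad}. The duel is
\emph{noisy} if each of them observes what the other spends. Fox and
Kimeldorf \cite{fk} solved the noisy duel with any numbers of bullets;
a nonzero-sum version is treated in \cite{pos2}. Kimeldorf and Lang studied
continuous firing \cite{lk} and duels with many bullets \cite{kl}.
The work closest to ours is that of Positselskaya \cite{pos}. She solved
the noisy \emph{fighter-bomber} duel, in which Player~I fires continuously
and Player~II has $m$ unit portions.

The model of \cite{pos} assigns a probability of success to a portion of
any size, although only unit portions occur in the game. This suggests two
questions. In what order should unequal portions be used? And how should a
player who can act only $m$ times divide his resource? We know of no
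earlier treatment of either. Duels with two kinds of weapon have been
considered \cite{try}, but there the second weapon works only at zero
distance, so the order is forced.

One might expect the largest portion to be saved until the accuracy is
high. We prove that it must be used first whenever $-\log(1-P_1)$ is a
concave function of $-\log(1-P_2)$, where $P_1,P_2$ are the accuracy
functions (Theorem~\ref{t:order}). For some convex dependences this is
false (Theorem~\ref{t:counter}). For $P_1=P_2$ we find the loss from having
only $m$ portions, as $m\to\infty$, with exact leading constants. It has
order $(\log m)/m$ for equal portions and $1/m$ for the best ones
(Theorem~\ref{t:division}). In the Appendix we show that for $P_1=P_2$ the
largest-first rule also solves the duel of \cite{fk} with unequal portions
on both sides.

The threshold equations and the strategies for a prescribed order are those
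of \cite{fk,pos} with weights inserted. The main new tool is inequality
\eqref{key} between consecutive thresholds. The convex combinations to
which we apply it are suggested by the resolvent identity of nonlinear
semigroup theory \cite{cl}. The proofs are self-contained.

\section{Posing the problem}

Let $P_1,P_2$ be continuous on $[0,1]$, with $P_j(0)=0$, $P_j(1)=1$, and
with continuous positive derivatives on $(0,1)$. An amount $\gamma$ used by
Player~$j$ at the moment $\tau$ fails with probability
$(1-P_j(\tau))^\gamma$. We take $t=-\log(1-P_2(\tau))\in[0,\infty]$ as the
time variable and put
$$\psi(t)=-\log(1-P_1(\tau)).$$
Then $\psi$ increases from $0$ to $\infty$ and has a continuous positive
derivative on $(0,\infty)$. We set $\psi(t)=0$ for $t<0$; concavity of
$\psi$ always refers to $[0,\infty)$. The case $P_1=P_2$ is $\psi(t)=t$.

Player~I has a divisible resource $a>0$. Player~II has a list
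$H=(h_1,\dots,h_m)$ of positive \emph{portions}. Write $y_0=0$ and
$y_k=h_1+\dots+h_k$. A \emph{play} consists of Player~I's remaining
resource $\alpha(t)\ge0$, a continuous nonincreasing function on
$[0,\infty]$ with $\alpha(0)=a$, and the moments $\eta_i\in[0,\infty]$ at
which the portions $h_i$ are used. The portion $h_i$ fails with probability
$e^{-h_i\eta_i}$. Player~I fails throughout $[t_1,t_2]$ with probability
$\exp\int_{t_1}^{t_2}\psi\,d\alpha$. The trials are independent, and the
first success ends the game. Player~I receives $A_1>0$ if it is his,
$-A_2<0$ if it is his opponent's, and $0$ if there is none. Simultaneous
successes of the two players have probability zero.

A strategy of Player~I assigns to each record of the opponent's past shots
a continuation of $\alpha$, to be followed until the next shot. A strategy
of Player~II is a map $\alpha\mapsto(\eta_1,\dots,\eta_m)$ such that
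$\eta_i(\tilde\alpha)=\eta_i(\alpha)$ whenever $\tilde\alpha=\alpha$ on
$[0,\eta_i(\alpha)]$. Two strategies determine a unique play, shot by shot.

We call this game $G(a,H)$. In it the order of the portions may depend on
Player~I's behavior. The game with the \emph{prescribed order}
$\eta_m\le\dots\le\eta_1$ is denoted by $G^\circ(a,H)$. Unit portions give
the duel of \cite{pos}.

\section{Thresholds and the order of portions}

We shall use the functions
$$E(u)=e^u-1,\qquad F(u)=-\log(1-e^{-u}),\qquad
\Phi(z)=\frac{e^z-1}{z}=\int_0^1e^{zs}\,ds.$$
The function $F$ is a convex decreasing involution of $(0,\infty)$, with
$F'=-1/E$ and $F(\infty)=0$. The function $\Phi$ is increasing and
logarithmically convex. To a list $H$ we attach the system
\begin{equation}\label{sys}
\frac{d}{dx}F(u_k)=\psi(T_k),\qquad T_k=\frac{u_k-u_{k-1}}{h_k},\qquad
u_k(+0)=\infty\qquad(1\le k\le m)
\end{equation}
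on $x>0$, where $u_0=0$. It will turn out that $e^{-u_k(x)}$ is Player~I's
probability of success with resource $x$ against $h_k,\dots,h_1$ used in
this order, and that $T_k(x)$ is the moment at which firing starts.

\begin{lm}\label{l:elem}
Let $0\le u<v$, $d=v-u$, $0<\theta<1$ and $r\ge\Phi(d)$. Then
\begin{gather}
\frac{E(v)/\Phi(d)-E(u)}{d}\ge\frac{e^u+1}{2},\qquad
\frac{E(v)-\Phi(d)E(u)}{d}<\frac{e^v+1}{2},\label{el1}\\
\theta rE(u)+(1-\theta)E(v)<
(\theta r+1-\theta)\,E(\theta u+(1-\theta)v).\label{el2}
\end{gather}
\end{lm}

\begin{proof}
Since $E(v)=d\,\Phi(d)+e^dE(u)$, the left sides in \eqref{el1} equal
$$1+\Bigl(\frac12+\frac12\coth\frac d2-\frac1d\Bigr)E(u)
\qquad\text{and}\qquad\Phi(d)+\Phi'(d)E(u).$$
Now use $\coth(d/2)>2/d$, $\Phi(d)<(e^d+1)/2$ and $\Phi'(d)<e^d/2$.
Inequality \eqref{el2} rearranges to $\Phi(\theta d)<r\,\Phi(\theta d-d)$.
This holds because strict convexity of $\log\Phi$ gives
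$\Phi(\theta d)/\Phi(\theta d-d)<\Phi(d)/\Phi(0)$.
\end{proof}

\begin{lm}\label{l:comp}
Let $h>0$, and let $z\le\bar z$ be functions on an interval $(0,X)$,
$X\le\infty$. Let $u,\bar u$ be positive $C^1$ functions there, with
$0<u(+0)\le\bar u(+0)\le\infty$ and
$$\frac d{dx}F(u)\ge\psi\Bigl(\frac{u-z}{h}\Bigr),\qquad
\frac d{dx}F(\bar u)\le\psi\Bigl(\frac{\bar u-\bar z}{h}\Bigr).$$
Then $u\le\bar u$. If the second inequality is strict everywhere, then
$u<\bar u$.
\end{lm}

\begin{proof}
The function $F(\bar u)-F(u)$ has a nonpositive limit at $0$ and a
nonpositive derivative wherever it is nonnegative. Hence it is nonpositive.
In the strict case a zero would be a maximum with negative derivative.
\end{proof}

\begin{lm}\label{l:sys}
System \eqref{sys} has a unique positive solution. It satisfies $T_k>0$,
$T_k'<0$, $T_k(+0)=\infty$, and $T_k<T_{k-1}$ for $k\ge2$. If $\psi$ is
concave, then also
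\begin{equation}\label{key}
\psi(T_{k-1})\ge\Phi(h_kT_k)\,\psi(T_k)\qquad(2\le k\le m).
\end{equation}
\end{lm}

\begin{proof}
Uniqueness follows from Lemma~\ref{l:comp} by induction on $k$.

\underline{Invariant inequalities}. Consider any solution of the
differential equations with all $T_k>0$. Put $\psi_k=\psi(T_k)$,
$d_k=h_kT_k$, $\Lambda_0=0$ and
$$\Lambda_k=-u_k'=E(u_k)\psi_k,\qquad
\rho_k=-\frac{T_k'}{T_k}=\frac{\Lambda_k-\Lambda_{k-1}}{d_k},\qquad
\kappa_k=\frac{T_k\psi'(T_k)}{\psi(T_k)}>0.$$
For $2\le k\le m$ define
$$I_k=\log\frac{\Lambda_k}{\Lambda_{k-1}},\qquad
J_k=\log\frac{T_{k-1}}{T_k},\qquad
L_k=\log\frac{\psi_{k-1}}{\Phi(d_k)\psi_k},$$
the last only when $\psi$ is concave. We claim that \emph{at a point where
all these quantities are nonnegative, any one that vanishes has a positive
derivative}.

Suppose $I_k=0$. Then $\psi_k<\psi_{k-1}$ and $\rho_k=0\le\rho_{k-1}$.
Since $(\log\Lambda_k)'=-\Lambda_k-\psi_k-\kappa_k\rho_k$, we get
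$I_k'\ge\psi_{k-1}-\psi_k>0$.

Suppose $J_k=0$. Then $\psi_k=\psi_{k-1}$ and
$\Lambda_{k-2}\ge E(u_{k-2})\psi_k$. Strict convexity of $E$ gives
$\rho_k>\psi_ke^{u_{k-1}}>\rho_{k-1}$, so $J_k'=\rho_k-\rho_{k-1}>0$.

Suppose $L_k=0$. We have
$\Lambda_{k-2}\ge\Phi(d_{k-1})E(u_{k-2})\psi_{k-1}$, both sides being zero
if $k=2$. Thus \eqref{el1} yields
$$\rho_k\ge\psi_{k-1}\,\frac{e^{u_{k-1}}+1}{2}>\rho_{k-1}.$$
By concavity $\psi(t)-t\psi'(t)$ is nondecreasing, so
$(1-\kappa_{k-1})\Phi(d_k)\ge1-\kappa_k$. Together with the convexity of
$\Phi$ this gives
$$\kappa_{k-1}-\kappa_k\le(1-\kappa_k)\Bigl(1-\frac1{\Phi(d_k)}\Bigr)
\le\frac{\Phi(d_k)-1}{\Phi(d_k)}\le\frac{d_k\Phi'(d_k)}{\Phi(d_k)}.$$
The claim now follows from
$$L_k'=\Bigl(\kappa_k+\frac{d_k\Phi'(d_k)}{\Phi(d_k)}\Bigr)\rho_k
-\kappa_{k-1}\rho_{k-1}\ge\kappa_{k-1}(\rho_k-\rho_{k-1})>0.$$

\underline{Construction}. Solve the equations with the finite initial values
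determined by $T_m(0)=N$ and $\psi_{k-1}(0)=e^{d_k(0)}\psi_k(0)$. The
quantities $I_k,J_k,L_k$ start positive, because
$1<\Phi(d_k)<e^{d_k}<E(u_k)/E(u_{k-1})$. By the claim they stay positive.
The $u_k$ decrease, $|u_1'|\le\mathrm{const}\cdot u_1$, and
\begin{equation}\label{pos}
\psi_k\ge\Lambda_1/E(u_k).
\end{equation}
So the solution exists for all $x\ge0$, with all $T_k>0$.

As $N\to\infty$ the initial values increase to infinity, and by
Lemma~\ref{l:comp} the solutions increase. They stay bounded at each $x>0$,
by induction on $k$. Indeed, let $u_{k-1}(x/2)\le M$. Either
$u_k(x)\le M+h_k$, or $T_k\ge1$ on $[x/2,x]$ and hence
$F(u_k(x))\ge\psi(1)x/2$. Passing to the limit in the integrated equations,
we obtain a solution of \eqref{sys}. It has $T_k>0$ by \eqref{pos}.

For this solution $I_k,J_k,L_k$ are nonnegative on $(0,\infty)$, and by the
claim they have no zeros. This gives all the stated inequalities. Finally,
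$T_1(+0)=\infty$, and $I_k\ge0$ implies
$\psi_{k-1}\le\psi_ke^{d_k}/(1-e^{-u_{k-1}})$. Hence $T_k(+0)=\infty$ by
induction.
\end{proof}

Set $T_k(0)=\infty$. For $x>0$ and $0\le t<\infty$ define
\begin{equation}\label{V}
V_H(x,t)=\max_{0\le k\le m}\bigl(u_k(x)+(y_m-y_k)t\bigr),
\qquad V_\varnothing=0.
\end{equation}
The term with index $k$ minus the preceding one equals $h_k(T_k(x)-t)$.
In particular, $V_H(x,t)=u_m(x)$ for $t\le T_m(x)$. Let $H^i$ be the list
$H$ with $h_i$ deleted.

\begin{lm}\label{l:remove}
Let $\psi$ be concave and $h_1\le\dots\le h_m$. Then for every $i$
\begin{equation}\label{remove}
h_it+V_{H^i}(x,t)\le V_H(x,t).
\end{equation}
The inequality is strict if $h_i<h_m$ and $t\le T_m(x)$.
\end{lm}

\begin{proof}
For $k\ge i$ let $\tilde u_k$ be the last function of system \eqref{sys}
for the list $(h_1,\dots,h_k)$ with $h_i$ deleted. Put $v_k=u_k-h_iT_k$.
Then $\tilde u_i=v_i=u_{i-1}$. For $k>i$ and $\theta=h_i/h_k\in(0,1]$ we have
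\begin{equation}\label{combo}
v_k=\theta u_{k-1}+(1-\theta)u_k,\qquad
\frac{v_k-v_{k-1}}{h_k}=\theta T_{k-1}+(1-\theta)T_k.
\end{equation}
By \eqref{key} we may apply \eqref{el2} with $r=\psi_{k-1}/\psi_k$. Using
concavity once more, we obtain
$$\frac d{dx}F(v_k)=\frac{\theta\Lambda_{k-1}+(1-\theta)\Lambda_k}{E(v_k)}
\le\theta\psi_{k-1}+(1-\theta)\psi_k
\le\psi\Bigl(\frac{v_k-v_{k-1}}{h_k}\Bigr).$$
The first inequality is strict for $\theta<1$ and is an identity for
$\theta=1$. Since $v_k(+0)=\infty$, Lemma~\ref{l:comp} gives successively
$\tilde u_k\le v_k$, strictly if $h_i<h_k$.

The left side of \eqref{remove} is the largest of the numbers
$$u_k+(y_m-y_k)t\quad(k<i),\qquad
\tilde u_k+(y_m-y_k+h_i)t\quad(k>i).$$
Those of the first kind are terms of \eqref{V}. One of the second kind is
at most the combination of the terms $k-1$ and $k$ of \eqref{V} with
weights $\theta$ and $1-\theta$. This proves \eqref{remove}.

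Let $h_i<h_m$ and $t\le T_m(x)$. Then the terms of \eqref{V} with index at
most $m-2$ are smaller than $u_m$. This gives strictness for all $k<m$.
For $k=m$ it follows from $\tilde u_m<v_m$.
\end{proof}

\begin{thm}\label{t:order}
Put $W(a,H)=e^{-u_m(a)}=\exp\bigl(-\sum_kh_kT_k(a)\bigr)$.
\begin{enumerate}
\item The game $G^\circ(a,H)$ has a saddle point in pure strategies, and
its value is
\begin{equation}\label{value}
(A_1+A_2)W(a,H)-A_2.
\end{equation}
It is optimal for Player~II, when he holds $h_1,\dots,h_k$, to use $h_k$ at
the first moment at which $t=T_k(\alpha(t))$.
\item If $\psi$ is concave and $h_1\le\dots\le h_m$, the same statements
hold for $G(a,H)$. Moreover, Player~I has an optimal strategy which earns
strictly more than \eqref{value} in every play where some portion is used
strictly before a strictly larger one.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to show that Player~I can secure success with probability at
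least $W(a,H)$, and Player~II with probability at least $1-W(a,H)$. In both
cases we use induction on $m$, starting from a finite moment $t_0$ at which
Player~I has the resource $x>0$. Put
$Q(t)=\exp\int_{t_0}^t\psi\,d\alpha$.

\underline{Player II}. We show that the stated strategy secures
$1-e^{-u_m(x)}$ if $t_0\le T_m(x)$. For $m=0$ there is nothing to prove.
The moment $\eta_m\le\infty$ exists by continuity. Let $z=\alpha(\eta_m)$.
Until that moment $\psi(t)\le\psi(T_m(\alpha(t)))$, so \eqref{sys} gives
$$Q(\eta_m)\ge\exp\Bigl(-\int_z^x\psi(T_m(\xi))\,d\xi\Bigr)
=\frac{1-e^{-u_m(x)}}{1-e^{-u_m(z)}}.$$
If $z=0$, then $\eta_m=\infty$ and the shot is certain to succeed.
Otherwise $\eta_m=T_m(z)$, which is less than $T_{m-1}(z)$ if $m\ge2$.
By induction, the conditional probability of Player~II's success is then at
least $1-e^{-h_mT_m(z)-u_{m-1}(z)}=1-e^{-u_m(z)}$, as required.

\underline{Player I in $G(a,H)$}. We show that he can secure
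$e^{-V_H(x,t_0)}$ for every $t_0$. Late starting moments are included
because a shot out of order changes the thresholds. If $m=0$, he arranges
$Q(\infty)=0$, which is possible since $\psi$ is unbounded. For $m\ge1$ we
construct a plan, positive at all finite moments, along which
$$\Gamma(t)=-\log Q(t)+F\bigl(V_H(\alpha(t),t)\bigr)$$
does not decrease.

If $t_0\le T_m(x)$, he waits until $T_m(x)$ and then follows
$\alpha(t)=T_m^{-1}(t)$. Here $V_H=u_m(\alpha)$, and $\Gamma$ is constant
by \eqref{sys}.

If $t_0>T_m(x)$, he follows $\alpha(t)=x-M(t-t_0)$ until
$t=T_m(\alpha(t))$, and then proceeds as above. For $M\ge x$ this first
stage ends before $t_0+1$. During it $\alpha$ therefore lies in the segment
$[T_m^{-1}(t_0+1),x]$, which does not depend on $M$. Also, the maximum in
\eqref{V} is attained at some $k<m$. For this $k$ we have
$t\ge T_{k+1}(\alpha)$ and $V_H\ge u_{k+1}(\alpha)$. The function $\Gamma$
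is Lipschitz during this stage, and almost everywhere
$$E(V_H)\,\Gamma'=ME(V_H)\psi(t)-M\Lambda_k-(y_m-y_k)
\ge M(\Lambda_{k+1}-\Lambda_k)-y_m.$$
The functions $\Lambda_{k+1}-\Lambda_k=-h_{k+1}T_{k+1}'$ are continuous and
positive. So $\Gamma'\ge0$ for a sufficiently large $M$.

We now know that $Q(t)(1-e^{-V_H(\alpha(t),t)})=e^{-\Gamma(t)}$ does not
increase. Treat simultaneous shots one after another, the largest first.
If the first shot uses $h_i$ at a finite moment $t$, then by induction and
\eqref{remove} Player~I succeeds with probability at least
\begin{align*}
1-Q(t)\bigl(1-e^{-h_it-V_{H^i}(\alpha(t),t)}\bigr)
&\ge1-Q(t)\bigl(1-e^{-V_H(\alpha(t),t)}\bigr)\\
&\ge e^{-V_H(x,t_0)}.
\end{align*}
If there is no shot at a finite moment, the same bound holds for
$1-Q(\infty)$, since $V_H\ge y_mt\to\infty$.

\underline{Player I in $G^\circ(a,H)$}. If the shots come in the prescribed
order, the condition $t\le T_k(\alpha(t))$, where $k$ is the number of
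remaining portions, is preserved throughout. Only the first kind of plan is
needed. Inequality \eqref{remove} is replaced by $h_kt+u_{k-1}\le u_k$,
which requires neither concavity nor an ordering of the sizes.

\underline{Strictness}. Suppose that a portion is used strictly before a
strictly larger one. Consider the first shot that does not use a largest
remaining portion. It occurs at a finite moment, which is reached with
positive probability. By the preceding paragraph, the current threshold has
not been exceeded at that moment. So \eqref{remove} is strict at this shot,
and so is the resulting estimate.
\end{proof}

The concavity assumption cannot be omitted.

\begin{thm}\label{t:counter}
For any two unequal portions there are a convex $\psi$ and a number $a>0$
such that the game with prescribed order has a strictly smaller value when
the smaller portion goes first.
\end{thm}

\begin{proof}
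Let $b=h_1+h_2$. Denote by $z_1^\eps,z_2^\eps$ the solution of the
equations \eqref{sys} with $\psi(t)=t$ and the finite initial values
$z_k^\eps(0)=(1+\eps)y_k$. Direct differentiation gives
$$z_2^0(x)=b-E(b)x+\tfrac12e^bE(b)\bigl(1+\Phi(-h_2)\bigr)x^2+O(x^3).$$
The corresponding $T_1,T_2$ start at $1$ with negative derivatives. Fix $a$
so small that, for both orders, they stay in $(0,1]$ on $[0,a]$, and that
$z_2^0(a)$ is strictly larger when $h_2$ is the smaller portion.

Now take $\psi(t)=t+N\max(t-1,0)^2$, and let $u_1,u_2$ solve \eqref{sys}.
It suffices to prove that $u_2(a)\to z_2^0(a)$ as $N\to\infty$. On $[0,a]$
the functions $z_k^0$ also solve the new equations, so
$u_2(a)\ge z_2^0(a)$ by Lemma~\ref{l:comp}.

Fix a small $\eps>0$. For large $N$ we have, successively for $k=1,2$,
$$u_k(k\eps/2)\le(1+\eps)y_k.$$
Otherwise $T_k\ge1+\eps$ on the preceding interval of length $\eps/2$,
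which would give $F(y_k)\ge N\eps^3/2$. Since $\psi(t)\ge t$,
Lemma~\ref{l:comp} applied to $u_k(\eps+x)$ and $z_k^\eps(x)$ yields
$u_2(a)\le z_2^\eps(a-\eps)$. Let $\eps\to0$.
\end{proof}

\section{Dividing the resource}

In this section $P_1=P_2$, so $\psi(t)=t$. By \eqref{sys}, $W(a,H)$ is
unchanged when $a$ and all the $h_k$ are multiplied by the same positive
number. The next lemma relates it to the sum $\sum_k h_k^2/(2y_k)$.

\begin{lm}\label{l:bounds}
There is an absolute constant $C$ with the following property. Let
$1\le K<m$ and $0\le\delta_K\le\dots\le\delta_m$. Put $w=a/(a+y_m)$ and,
for $k>K$,
$$\Delta_k=\delta_k-\delta_{k-1},\qquad \eps_k=C(h_k+\delta_k)/y_k.$$
\begin{enumerate}
\item If $\delta_K=0$ and $\Delta_k\le(1-\eps_k)h_k^2/(2y_k)$ for all
$k>K$, then
\begin{equation}\label{lower}
W(a,H)-w\ge\frac{w(1-w)\delta_m}{a+y_m+\delta_m}.
\end{equation}
\item If $0<\delta_K<y_K$ and
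$(1+\eps_k)h_k^2/(2y_k)\le\Delta_k\le h_k^2/y_k$ for all $k>K$, then
\begin{equation}\label{upper}
W(a,H)-w\le\frac{w(1-w)\delta_m+B}{a+y_m-\delta_m},
\end{equation}
where $B$ depends only on $w$, $\delta_K$ and $y_K$.
\end{enumerate}
\end{lm}

\begin{proof}
In both parts the hypotheses force $\eps_k\le1$. Thus
$(h_k+\delta_k)/y_k$ is small when $C$ is large. All implied constants in
this proof are absolute.

\underline{Lower bound}. Set $\delta_k=0$ for $k<K$. For $k\ge1$ the function
$$X_k(\omega)=\frac{y_k\omega}{1-\omega}-\delta_k\omega$$
maps $(0,1)$ increasingly onto $(0,\infty)$. Put
$\bar u_k=-\log X_k^{-1}$ and $\bar u_0=0$. We claim that
\begin{equation}\label{super}
D:=h_k\frac d{dx}F(\bar u_k)\le\bar u_k-\bar u_{k-1}.
\end{equation}
For $k\le K$ this is the inequality
$h_k/(x+y_k)\le\log\bigl((x+y_k)/(x+y_{k-1})\bigr)$.

Let $k>K$. Rescale so that $y_k=1$, and drop the index $k$ from
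$h,\delta,\Delta$. Write $x=X_k(\omega)$ and $v=1-\omega$. Then $D=v\tau$,
where $\tau=h/(1-\delta v^2)$. Put
$$\sigma=(1-e^{-D})/v=\tau-v\tau^2/2+O(v^2h^3).$$
As $e^{-D}-\omega=v(1-\sigma)>0$, we have $\omega e^D<1$. So \eqref{super}
is equivalent to $X_{k-1}(\omega e^D)\le X_k(\omega)$. From
$h=\tau-\delta v^2\tau$ we get $(h-\sigma)/v=-\delta D+\tau^2/2+O(h^3)$.
Therefore, uniformly in $\omega$,
\begin{align*}
\frac{X_k(\omega)-X_{k-1}(\omega e^D)}{\omega}
&=\frac{h-\sigma}{v(1-\sigma)}+\delta(e^D-1)-\Delta e^D\\
&=\frac{h^2}{2}-\Delta+O\bigl(h^2(h+\delta)\bigr).
\end{align*}
This is nonnegative for large $C$, which proves \eqref{super}.

Lemma~\ref{l:comp} gives $u_m\le\bar u_m$. Thus $W=W(a,H)$ satisfies
$X_m(W)\ge a$, that is,
$$(a+y_m)(W-w)\ge\delta_mW(1-W).$$
Hence $W\ge w$ and $W(1-W)\ge w(1-w)-(W-w)$, and \eqref{lower} follows.

\underline{Upper bound}. For $k\ge K$ put
$$z_k=y_k-(1-w)^2\delta_k,\qquad\xi_k=B+w^2\delta_k,$$
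where $\lambda=z_K/y_K\in(0,1)$ and $B=y_K/(1-\lambda)$. For $k<K$ put
$z_k=\lambda y_k$ and $\xi_k=\xi_K$. Define
$\underline u_k=\log\bigl(1+z_k/(x+\xi_k)\bigr)$. Fix $k\ge1$ and write
$N=x+\xi_k+z_k$. Then $\frac d{dx}F(\underline u_k)=1/N$. We claim that
\begin{equation}\label{sub}
N(\underline u_k-\underline u_{k-1})\le h_k.
\end{equation}
For $k\le K$ the left side is at most $N\lambda h_k/(N-\lambda h_k)$. This
does not exceed $h_k$, since $N\ge B$.

For $k>K$ put $\omega=(x+\xi_k)/N$ and $\ell=h_k+(2w-1)\Delta_k$. Both
$\ell/h_k$ and $(z_k-\ell)/y_k$ equal $1+O((h_k+\delta_k)/y_k)$. So for
large $C$ we have $0<\ell<z_k$ and $\ell^2/(2(z_k-\ell))\le\Delta_k$.
Using $z_k=(1-\omega)N$, we find
\begin{align*}
N(\underline u_k-\underline u_{k-1})
&=N\log\frac{N}{N-\ell}-N\log\frac{x+\xi_k}{x+\xi_{k-1}}
\le\ell+\frac{\ell^2}{2(N-\ell)}-\frac{w^2\Delta_k}{\omega}\\
&\le h_k+(1-\omega)\left(\frac{\ell^2}{2(z_k-\ell)}
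-\Delta_k\Bigl(\frac{w^2}{\omega}+\frac{(1-w)^2}{1-\omega}\Bigr)\right).
\end{align*}
The factor multiplying $\Delta_k$ is at least $1$ by the Cauchy--Schwarz
inequality. This proves \eqref{sub}. Lemma~\ref{l:comp} now gives
$W(a,H)\le(a+\xi_m)/(a+\xi_m+z_m)$, which implies \eqref{upper}.
\end{proof}

\begin{thm}\label{t:division}
Let $P_1=P_2$. Fix $a,b>0$ and put $w=a/(a+b)$, $c=ab^2/(a+b)^3$. Consider
the lists $h_1\le\dots\le h_m$ with sum $b$, and let $m\to\infty$.
\begin{enumerate}
\item For the equal portions $h_k=b/m$,
$$W(a,H)=w+\frac{c\log m}{2m}+O\Bigl(\frac1m\Bigr).$$
\item The infimum of $W(a,H)$ over all such lists is
\begin{equation}\label{best}
w+\frac{2c+o(1)}{m},
\end{equation}
and the portions $h_k=(2k-1)b/m^2$ achieve \eqref{best}.
\item Every sequence of lists achieving \eqref{best} satisfies
$$\max_k\bigl|y_k/b-(k/m)^2\bigr|\to0.$$
\end{enumerate}
\end{thm}

\begin{proof}
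Note that $c=w(1-w)^2$ and that $a+y_m=y_m/(1-w)$ in any scale.

For equal portions, rescale to $h_k=1$, $y_k=k$. Take $\delta_K=0$ and
$\Delta_k=1/(2k)-k^{-3/2}$ in the first part of Lemma~\ref{l:bounds}. Take
$\delta_K=1$ and $\Delta_k=1/(2k)+k^{-3/2}$ in the second. In both cases
$\eps_k=O(k^{-1}\log k)$ uniformly in $K$, so the hypotheses hold for a
large fixed $K$. Since $\delta_m=\frac12\log m+O(1)$, assertion~1 follows.

For $h_k=2k-1$, $y_k=k^2$, take $\delta_K=1$ and $\Delta_k=2+k^{-1/2}$.
Then $\eps_k=O(1/k)$, and \eqref{upper} applies for a large fixed $K$. As
$\delta_m=2m+O(\sqrt m)$, it gives $W(a,H)\le w+(2c+o(1))/m$.

Now consider an arbitrary list, scaled so that $b=1$. Fix a large integer
$n$ and add the points $j/n^2$, $0<j<n^2$, to the division points $y_k$.
This does not increase $W$. Indeed, in the game with prescribed order
Player~II can use all pieces of an old portion simultaneously, and the
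first part of Theorem~\ref{t:order} applies to both lists.

From now on $h_k,y_k$ refer to the refined list. It has $M$ terms, where
$m\le M\le m+n^2$, and all $h_k\le n^{-2}$. Choose $K$ with $y_K=1/n$, and put
$$\delta_K=0,\qquad\Delta_k=\Bigl(1-\frac{2C}{n}\Bigr)\frac{h_k^2}{2y_k},
\qquad\gamma_k=\sqrt{y_k}-\sqrt{y_{k-1}}.$$
For $k>K$ we have $h_k\le y_k/n$ and $\delta_k\le y_k/n$, so \eqref{lower}
applies. Moreover $h_k^2/y_k\ge4(1-1/n)\gamma_k^2$. Consequently
\begin{equation}\label{energy}
W(a,H)-w\ge2c\bigl(1-O(1/n)\bigr)\sum_{k>K}\gamma_k^2,
\qquad\sum_{k>K}\gamma_k=1-n^{-1/2}.
\end{equation}
The sum of squares is at least $(1-n^{-1/2})^2/(m+n^2)$. Letting
$m\to\infty$ and then $n\to\infty$ completes the proof of assertion~2.

If the lists achieve \eqref{best}, then \eqref{energy} gives
$$\limsup_{m\to\infty}\;m\sum_{k>K}(\gamma_k-1/m)^2=O(n^{-1/2}).$$
Sum $\gamma_k-1/m$ over $j<k\le M$ and apply the Cauchy--Schwarz
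inequality. We get
$$\bigl|\sqrt{y_j}-j/m\bigr|\le O(n^{-1/4})+o(1)$$
uniformly in $j\ge K$. The case $j=K$ bounds $K/m$, so the estimate also
holds for $j<K$. The refinement changed the index of each old division
point by at most $n^2$. As $n$ is arbitrary, assertion~3 follows.
\end{proof}

\section{Conclusions}

\begin{enumerate}
\item For concave $\psi$, Player~II uses his portions from the largest to
the smallest. This order does not depend on Player~I's resource, and the
freedom to revise it during play does not change the value.
\item Under the same assumption, Player~I profits strictly from any
departure from this order. If a departure leaves him behind the new
threshold, a burst of finite intensity restores his position.
\item For some convex $\psi$ and some resources $a$ it is better to start
with the smaller of two portions.
\item For $P_1=P_2$ and $a=m$, Player~I's probability of success in the
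duel of \cite{pos} is $\frac12+\frac{\log m}{16m}+O(1/m)$.
\item For $P_1=P_2$ and fixed total resources, the excess of Player~I's
probability of success over its limit $a/(a+b)$ is asymptotically
$\frac14\log m$ times as large for equal portions as for the best division.
Portions proportional to $2m-1,\dots,3,1$, used in this order, are
asymptotically best for every $a$.
\end{enumerate}

\section{Appendix. Portions on both sides}

Let $P_1=P_2$. Suppose that Player~I holds portions $g_1\le\dots\le g_n$
and Player~II holds portions $h_1\le\dots\le h_m$. At the start, and after
each shot, both players privately choose their next action moments and the
portions to be used then. They may randomize. The earlier choice is carried
out, or both if the moments coincide. Simultaneous success pays $0$.

For $j,k\ge1$ put $u_{j0}=0$, $u_{0k}=\infty$, and define $u_{jk},T_{jk}$ by
\begin{equation}\label{disc}
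T_{jk}=\frac{u_{jk}-u_{j,k-1}}{h_k}=\frac{F(u_{jk})-F(u_{j-1,k})}{g_j}.
\end{equation}
By induction there is a unique solution, and $u_{j,k-1}<u_{jk}<u_{j-1,k}$.
Exchanging the players transposes the array and replaces $u$ by $F(u)$.

\begin{thm}\label{t:two}
For $P_1=P_2$ this game has the value $(A_1+A_2)e^{-u_{nm}}-A_2$. For every
$\eps>0$ each player has an $\eps$-optimal strategy which always uses his
largest remaining portion.
\end{thm}

\begin{proof}
\underline{A family of curves}. In the region $0<u<v$ consider the level
curves of $F(v)-F(u)-F'(u)(v-u)$. This function increases in $v$ from $0$
to $\infty$, so each curve is a graph over $0<u<\infty$. Differentiation
shows that along it
\begin{equation}\label{curve}
dF(u)=\Phi(v-u)\,dF(v),\qquad\text{that is,}\qquad
\frac{dv}{du}=\frac{E(v)}{\Phi(v-u)E(u)}>0.
\end{equation}
For $0<\theta\le1$ put
$$R_\theta(u,v)=\theta F(u)+(1-\theta)F(v)-F(\theta u+(1-\theta)v).$$
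The three inequalities of Lemma~\ref{l:elem} show that, as $u$ decreases
along a curve,
\begin{itemize}
\item[(i)] $(v-u)/\sinh(u/2)$ does not increase, and so $v-u$ decreases;
\item[(ii)] $(v-u)/\sinh(v/2)$ does not decrease;
\item[(iii)] $R_\theta$ does not decrease.
\end{itemize}

\underline{The analogue of \eqref{key}}. Put $p_{jk}=(u_{j,k-1},u_{jk})$.
We prove by induction on $j+k$ that, for $j,k\ge2$, \emph{the point
$p_{jk}$ lies on or above the curve through $p_{j-1,k}$}. Write
$$u=u_{j,k-1},\quad z=u_{j-1,k-1},\quad v=u_{j-1,k},\quad d=v-z,\quad
\lambda=\frac{\sinh(u/2)}{\sinh(z/2)},$$
so that $u<z<v$. We first check that
\begin{equation}\label{two}
T_{j-1,k-1}\ge\Phi(d)\,T_{j-1,k},\qquad
T_{j,k-1}\ge\lambda\,T_{j-1,k-1}.
\end{equation}

For $j=2$ we have $T_{1,k-1}/T_{1k}=F(z)/F(v)\ge e^d$, because $e^sF(s)$
decreases in $s$. For $j>2$, by induction, $p_{j-2,k}$ lies on or below the
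curve through $(z,v)$. To the right of $(z,v)$ the difference of the
coordinates on this curve is at least $d$, by (i). Integrating
\eqref{curve}, we get
$$F(z)-F(u_{j-2,k-1})\ge\Phi(d)\bigl(F(v)-F(u_{j-2,k})\bigr).$$
This is the first inequality in \eqref{two}.

For $k=2$ we have $T_{j1}/T_{j-1,1}=u/z\ge\lambda$. For $k>2$, by induction,
$(u_{j,k-2},u)$ lies on or above the curve through $(u_{j-1,k-2},z)$. So
this curve contains a point $(u^*,u)$ with $u^*\ge u_{j,k-2}$. By (ii),
$$u-u_{j,k-2}\ge u-u^*\ge\lambda(z-u_{j-1,k-2}).$$
This is the second inequality in \eqref{two}.

Now let $(u,v^*)$ lie on the curve through $(z,v)$. From (i), \eqref{two}
and \eqref{curve} we obtain
$$\frac{v^*-u}{h_k}\le\lambda T_{j-1,k}\le\frac{T_{j,k-1}}{\Phi(d)}
=\frac{F(u)-F(z)}{g_j\Phi(d)}\le\frac{F(v^*)-F(v)}{g_j}.$$
Comparison with \eqref{disc} gives $v^*\le u_{jk}$, and the induction is
complete. The proof of the first inequality in \eqref{two} also works for
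$j=n+1$. Hence $T_{jk}$ decreases in $k$, and by symmetry it decreases in $j$.

\underline{A shot of Player II}. The function $R_\theta$ is nonnegative and
nondecreasing in $v$. By (iii) and the statement just proved,
$R_\theta(p_{jk})\ge R_\theta(p_{j-1,k})$ for $j\ge1$, $k\ge2$, where
$R_\theta(p_{0k})=0$. Fix $i$, and put $v_{jk}=u_{jk}-h_iT_{jk}$ and
$v_{0k}=\infty$ for $k\ge i$. For $k>i$ and $\theta=h_i/h_k$, the last
inequality and the identities \eqref{combo} give
$$\frac{F(v_{jk})-F(v_{j-1,k})}{g_j}\le\theta T_{j,k-1}+(1-\theta)T_{jk}
=\frac{v_{jk}-v_{j,k-1}}{h_k}.$$
Let $\tilde u_{jk}$ be the array for $H^i$, indexed as in
Lemma~\ref{l:remove}. It makes the two outer expressions equal and has the
same boundary values as $v_{jk}$. Induction on $j+k$ gives
$\tilde u_{jk}\le v_{jk}$. Define
$$V_H(j,t)=\max_{0\le k\le m}\bigl(u_{jk}+(y_m-y_k)t\bigr)\quad(j\ge1),
\qquad V_H(0,t)=\infty.$$
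Comparing terms as in Lemma~\ref{l:remove}, we conclude that
\begin{equation}\label{shot2}
h_it+V_{H^i}(j,t)\le V_H(j,t).
\end{equation}

\underline{A shot of Player I}. We show that
\begin{equation}\label{shot1}
F(V_H(j,t))-F(V_H(j-1,t))\le g_jt\qquad\text{for }t\ge T_{jm}.
\end{equation}
If $j=1$ or $V_H(j-1,t)=u_{j-1,m}$, this follows from \eqref{disc}.
Otherwise the maximum defining $V_H(j-1,t)$ is attained at some $k<m$, and
$t\ge T_{j-1,k+1}\ge T_{j,k+1}$. The function
$f(s)=F(u_{jk}+s)-F(u_{j-1,k}+s)$ decreases, since $F$ is convex. So the
left side of \eqref{shot1} is at most
\begin{align*}
f\bigl((y_m-y_k)t\bigr)&\le f(h_{k+1}T_{j-1,k+1})\\
&\le F(u_{j,k+1})-F(u_{j-1,k+1})=g_jT_{j,k+1}\le g_jt.
\end{align*}

\underline{Strategies}. Suppose that at the moment $t_0$ Player~I is left
with $g_1,\dots,g_j$, $j\ge1$, and Player~II with a list $H$. If $H$ is
empty, Player~I waits until $t=\infty$ and succeeds. Otherwise let $t_1$ be
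the larger of $t_0$ and the threshold $T_{jm}$ of the current lists.
Randomizing as in \cite{fk}, he plans to use $g_j$ at a moment uniformly
distributed in $(t_1,t_1+\eps)$. The two players then act simultaneously
with probability zero.

Consider the quantity $e^{-V_H(j,t)}$ along the play, replaced by $1$ after
a success of Player~I and by $0$ after a success of Player~II. By
\eqref{shot2} and \eqref{shot1}, no shot lowers its conditional
expectation. Between shots it is constant until $t_1$ and then falls by at
most $b\eps$, where $b$ is Player~II's initial total resource. Hence
Player~I alone succeeds with probability at least
$e^{-u_{nm}}-(n+m)b\eps$. By symmetry Player~II can secure
$1-e^{-u_{nm}}-O(\eps)$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{9}
\bibitem{kar} S.~Karlin, \emph{Mathematical Methods and Theory in Games,
Programming, and Economics}, vol.~II, Addison-Wesley, 1959.
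\bibitem{rad} T.~Radzik, Results and problems in games of timing, in:
\emph{Statistics, Probability and Game Theory}, IMS Lecture Notes
Monogr. Ser. 30, 1996, 269--292.
\bibitem{fk} M.~Fox, G.~Kimeldorf, Noisy duels,
\emph{SIAM J. Appl. Math.} 17 (1969), 353--361.
\bibitem{pos2} L.~N.~Positselskaya, Nonantagonistic noisy duels of discrete
type with an arbitrary number of actions, arXiv:0708.2023.
\bibitem{lk} J.~P.~Lang, G.~Kimeldorf, Duels with continuous firing,
\emph{Management Science} 22 (1975), 470--476.
\bibitem{kl} G.~Kimeldorf, J.~P.~Lang, Asymptotic properties of discrete
duels, \emph{J. Appl. Probab.} 15 (1978).
\bibitem{pos} L.~N.~Positselskaya, Noisy fighter-bomber duel,
arXiv:0910.0548.
\bibitem{try} S.~Trybu{\l}a, A silent duel with two kinds of weapon,
\emph{Control and Cybernetics} 28 (1999), no.~1.
\bibitem{cl} M.~G.~Crandall, T.~M.~Liggett, Generation of semi-groups of
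nonlinear transformations on general Banach spaces,
\emph{Amer. J. Math.} 93 (1971), 265--298.
\end{thebibliography}

\end{document}
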